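# Verifying Graph-Manipulating Programs of Bounded Load via CHCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella and Parlato reduce the detection of memory errors to the satisfiability of constrained Horn clauses (CHCs) over the program's own data theory. Their reduction is exact for executions that start from a tree and leave boundedly many frames on each node. We remove the assumption on the input. Our reduction is exact on arbitrary heaps for executions of bounded *load*, the number of frames per node in a tree determined by the order of first accesses. Pointer copies, pointer comparisons and tests of finite-valued node colours cause no movement in this tree. As a result, Schorr–Waite marking has constant load on all input graphs, whatever their treewidth. The clauses add only Booleans to the data theory, and have polynomial size when the number of colour changes per node is fixed. For Boolean or densely ordered data, error detection under a load bound is 2EXPTIME-complete. It becomes undecidable if writes, pointer reads or reads of ordered data also cause no movement.

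## 1 Introduction

Sharing is a central obstacle in the verification of pointer programs. In a tree, a subtree interacts with the rest of the input through one edge. In a general heap, any number of edges may cross a cut, and an update made through one of them is visible through the others.

Faella and Parlato [6] represent an execution on an input tree as a *knitted-tree*. Each node holds a bounded log of frames, and a walk called the *lace* links the frames in time order. Their main theorem gives a CHC system that is unsatisfiable exactly when some bounded knitted-tree has a given exit status. The system needs nothing beyond the program's data theory. They suggest structures of bounded treewidth as a future extension.

We prove such a theorem for **all input heaps**, with no condition on sharing, cycles or treewidth. As in [6], the theorem concerns executions with a bounded number of frames per node. We call this number the load. Our results are as follows.

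- **Exact reduction** (Theorem 1). Executions with load at most n and at most c colour changes per node are captured exactly by CHCs over the data theory. For fixed c, the clauses are computable in time polynomial in the program and n.
- **Verification** (Theorem 2, Proposition 1). Given answers to its CHC queries, the resulting algorithm is sound and detects every program that can crash. It halts whenever load and allocation depth are bounded. After a polynomial translation, it verifies every program that the algorithm of [6] verifies.
- **Complexity** (Theorem 3). Over Booleans or (ℚ,<), the bounded problem is 2EXPTIME-complete. Hence no such reduction can also be polynomial in c.
- **Limits** (Theorem 4). If the load also ignores the target of writes, of pointer reads, or of reads of ordered data, the bounded problem is undecidable.

*Example.* The Schorr–Waite algorithm [16] marks a graph depth-first and stores its stack in reversed pointers. All nodes start white.

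```
t := root;  p := nil;
while p ≠ nil or (t ≠ nil and t→col = white) do
  if t ≠ nil and t→col = white then                          // push
    q := p;  p := t;  t := p→l;  p→l := q;
    p→col := black;  p→val := false
  else if not p→val then                                     // swing
    q := t;  t := p→r;  p→r := p→l;  p→l := q;  p→val := true
  else                                                       // pop
    q := t;  t := p;  p := t→r;  t→r := q
od
```

The lace of [6] moves to the target of every pointer that is loaded. Applied to graphs, this rule would overflow the log of any node with large in-degree. However, outside the depth-first search tree the program only tests colours. Our lace does not move for these tests, so it simply tours the search tree.

The difficulty is to remain exact. A pointer may be copied, stored, tested and compared arbitrarily often while its target is being recoloured. All the answers must be explained by one actual node, and unboundedly many such pointers may cross an edge of the tree. We show that it suffices to count, up to a threshold, the nodes on each side of the edge that show each sequence of colours at the moments when the lace crosses it. A heap can be rebuilt from these counts.

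*Organization of the paper.* Section 2 fixes the language. Section 3 defines knitted-trees for arbitrary heaps, and Section 4 characterizes them by local conditions. Section 5 gives the reduction and its consequences. Sections 6 and 7 discuss related work and open questions. The appendix contains the remaining proofs.

## 2 Preliminaries

We write [n] for {1,…,n}.

*Constrained Horn clauses.* The data theory 𝒟 is a fixed many-sorted structure that includes the Booleans. A CHC has the form H ← C ∧ B₁ ∧ … ∧ Bₘ. Here C is a quantifier-free formula of 𝒟, each Bᵢ applies an unknown predicate to variables, and H is such an application or *false*. A system is unsatisfiable iff *false* has a finite derivation [9]. Variables with a finite range are encoded by Booleans.

*Syntax.* We extend the language of [6] with colours. A program P has pointer variables PV and data variables DV. The *record* of a node consists of k pointer fields, a tuple `val` of data values, and a colour `col`. Colours come from a finite set Γ listed in P. Two of them, *dead* and *spare*, are reserved, and the others are *ordinary*. The program specifies a set Γ₀ of ordinary initial colours and an ordinary colour for new nodes. Below, γ is ordinary.

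- The *entering* statements are `q := p→f`, `p→f := q`, `d := p→val`, `p→val := exp`, `p→col := γ`, `free p` and `new p`. Each *enters* the target of p, which for `new p` is the allocated node.
- The other statements are `d := exp`, `p := q`, `p := nil`, `skip`, `goto`, `exit`, and branches on a data condition, on `p = q`, on `p = nil`, or on `p→col = γ`. They enter no node.

Components of `val` may be accessed separately. Compound statements abbreviate sequences of these.

*Semantics.* A *store* consists of a program counter and values for the variables. A *configuration* consists of a store and a record for each node.

We represent nil by dead nodes. A pointer is nil iff its target is dead, and `p = q` holds iff the targets coincide or are both dead. The statement `p := nil` chooses any dead node, and `free p` colours its target dead. The statement `new p` chooses a spare node, gives it the colour for new nodes, and assigns it to p. Identifying all dead nodes gives the semantics of [6], where freeing a node sets every pointer to it to nil. An *error configuration* is one whose next statement dereferences or frees a nil pointer.

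An initial configuration is at the first statement and has arbitrary data. It has finitely many *input nodes*, with colours in Γ₀ ∪ {dead}, of which at least one is dead. **The pointer variables and the fields of input nodes point to arbitrary input nodes.** There are also infinitely many spare nodes, whose fields point to dead nodes. No pointer ever targets a node that is still spare.

As in [6], P is *memory safe* if it has no infinite execution and no execution reaches an error configuration.

## 3 Knitted-Trees: Representing Executions on Arbitrary Heaps

Fix a finite execution π = κ₀κ₁…κ_L and a dead node o of κ₀.

**The backbone.** The *cursor* is the node entered most recently, and is initially o. The *backbone* is a tree with root o. A node that is entered for the first time becomes a child of the previous cursor. Backbone edges need not be heap edges, and nodes that are never entered, other than o, lie outside the backbone.

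**The lace.** A *frame* is a pair of a backbone node and a configuration. The lace is a sequence of frames starting with (o,κ₀). For a step from κ to κ′, let u₀,…,u_d be the simple path in the backbone from the old cursor to the new one. The step appends

(u₁,κ), …, (u_d,κ), (u_d,κ′).

Two consecutive frames therefore form either a *move*, which changes the node and keeps the configuration, or an *action*, which performs one step in place. Two facts follow.

- **(F1)** A step adds at least one frame, and at most two to any node.
- **(F2)** The record of a node changes only in actions at that node.

**Definition 1.** The *load* of π is the largest number of frames at one node. For n ≥ 3 and c ∈ [n], π is *(c,n)-bounded* if its load is at most n and no node changes colour more than c times.

For c = n the second condition follows from the first.

**Exit statuses.** A (c,n)-bounded execution may have any number of the following statuses.

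- **E**: it ends in an error configuration.
- **O**: some node has at least n−1 frames, or the backbone has a downward path of n allocated nodes.
- **R**: some node changes colour c times.

## 4 Properties of Knitted-Trees

We describe an execution by giving each backbone node a label of bounded size. Set

N = n(|PV|+k)+1,  W = |Γ|·(n|Γ|)^c,  B = N + N(n+1)W.

For each length up to n+1, at most W words over Γ have at most c changes of letter. A label refers to nodes by *handles*, which are elements of [B].

### Locality

Let s, s′ be stores and r, r′ records whose pointers are handles. Let χ assign colours to handles, and let h\* be the handle of the current node. The formula Step(s,r,χ,h\*; s′,r′) splits on the statement at s.

- An entering statement through p, other than `new p`, requires s.p = h\* and χ(h\*) ≠ dead. It reads or updates r.
- `new p` requires r.col = spare. It sets r′.col to the colour for new nodes and s′.p to h\*.
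- `p := nil` requires χ(s′.p) = dead.
- Pointer and colour tests are evaluated from χ and equality of handles. A colour test on p requires χ(s.p) ≠ dead.
- The remaining statements act on the store alone, except that `exit` has no step.

The program counter is updated, and everything else is copied. The next lemma follows by inspecting these cases.

**Lemma 1 (Locality).** Suppose that distinct handles name distinct nodes, χ gives their current colours, and h\* names u. Then Step describes exactly the steps that enter u or enter no node. These steps change only the store and the record of u.

### Labels

A *label* is marked as root or non-root and has the following parts.

1. A degree δ ≤ n. The *ports* are 1,…,δ, together with ↑ in a non-root label.
2. A length ℓ ∈ [n] and frames (sᵢ,rᵢ) for i ∈ [ℓ]. Each holds a store and the record of this node, written with handles.
3. *Links* λ₀,…,λ_ℓ. The link λ₀ is *start* in a root label and ↑ otherwise. For 0 < i < ℓ, λᵢ is a port or *act*. The link λ_ℓ is a port or *end*.
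4. A *table* that gives some handles h a *row*. A row consists of a direction dir(h), which is a port, *here* or *out*, and colours χ₀(h),…,χ_ℓ(h).

The link λᵢ tells how the lace leaves frame i. A walk in a tree returns to a node through the edge by which it left, so λᵢ also tells how the lace reaches frame i+1. A row locates a node, with *out* meaning outside the backbone. It lists the node's initial colour and its colour at each frame of the label.

A label is *valid* if it satisfies the following conditions.

**(V1) Route.** For i ∈ [ℓ], if λᵢ₋₁ is a port, then either λᵢ is a different port, or λᵢ = act and the statement at sᵢ is entering. In a non-root label, λ₁ = act. Every j ∈ [δ] occurs as some λᵢ, and for the least such i, λᵢ₋₁ is not a port.

**(V2) Table.** Every handle in a frame has a row. Exactly one handle h\* has direction *here*. It has χ₀(h\*) = r₁.col and χᵢ(h\*) = rᵢ.col for i ∈ [ℓ], with at most c changes. Every other row has χᵢ(h) = χᵢ₋₁(h) whenever λᵢ₋₁ ≠ dir(h).

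**(V3) Steps.** Let 0 < i < ℓ. If λᵢ is a port, then rᵢ₊₁ = rᵢ. Otherwise Step(sᵢ,rᵢ,χᵢ,h\*; sᵢ₊₁,rᵢ₊₁) holds.

**(V4) Initial state.** Every χ₀(h) lies in Γ₀ ∪ {dead, spare}. It is not spare if dir(h) = out or h occurs in r₁. If r₁.col = spare, all handles in r₁ have χ₀ = dead. In a root label, r₁.col = dead, s₁ is at the first statement, and no handle in s₁ has χ₀ = spare.

### Consistency

Frame i is an *arrival* at port e if λᵢ₋₁ = e, and a *departure* if λᵢ = e. By (V1) it cannot be both. Let I_e be the increasing list of these *crossing frames*. They alternate, starting with a departure for a child port and with an arrival for ↑.

The edge at port e splits the tree into a *parent side* and a *child side*. The *trace* of a row h at e is

( side, χ₀(h), (χᵢ(h)) for i ∈ I_e ).

The side is *out* if dir(h) = out, the far side if dir(h) = e, and the label's own side otherwise.

Let σ be the label of a node and τ the label of its j-th child. We use port j of σ and port ↑ of τ. The two labels are *consistent* if:

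- **(C1)** Their crossing frames carry the same list of stores.
- **(C2)** Every handle in these stores has the same trace in both labels. We call these handles *shared*.
- **(C3)** For every trace on the child side, σ has at most as many rows with that trace as τ. For every trace on the parent side, τ has at most as many as σ.

A finite labelled tree is *coherent* if its labels are valid, their degrees and root marks match the tree, and adjacent labels are consistent. It *describes* an execution π if it is the backbone of π and each label, under an injective naming of nodes by handles, gives the true frames, links and colours.

### Compositionality

**Lemma 2.** Every (c,n)-bounded execution is described by a coherent tree.

*Proof.* Let u be a backbone node. Each child of u accounts for a departure from u, so u has at most n children.

The *kind* of a node v at u is the row that truthfully describes v. Call v *mentioned* at u if v = u, or if v is the target of a variable or of a field of u in some frame at u. At most N nodes are mentioned.

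Select all mentioned nodes. Then select further nodes so that every kind whose direction is a port, and which has x members, has exactly min(N,x) selected members. There are at most (n+1)W such kinds, so at most B nodes are selected.

Name the selected nodes injectively by handles, working down from the root. At a child, the nodes occurring in the crossing stores keep their names from the parent. The table of u consists of the kinds of its selected nodes.

Condition (V1) holds because the lace follows a simple path to each entered node, and because a new node is a child of the cursor. Between frames i−1 and i of u, or before frame 1 if i = 1, the lace can only be beyond λᵢ₋₁. So (F2) gives (V2). Lemma 1 and (F2) give (V3). Condition (V4) holds because r₁ is the initial record of u and no pointer targets a spare node.

The two frames of a move carry the same configuration. Hence a node has the same trace at both ends of an edge, and our naming gives (C1) and (C2).

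For (C3), let u and u′ be adjacent. Fix a trace α on the side of u′, and let x nodes have this trace. Their colour words at u are determined by α, because by (F2) they cannot change at a frame that is not a crossing frame. So these nodes form a single kind at u, and u has min(N,x) rows with trace α. At u′ they split into kinds of sizes x₁, x₂, …, which sum to x. Thus u′ has

Σᵢ min(N,xᵢ) ≥ min(N,x)

rows with trace α. ∎

**Lemma 3 (Compositionality).** Every coherent tree describes a (c,n)-bounded execution.

*Proof.* We construct the lace, give a meaning to the handles, and then check that the result is an execution.

*Step 1: the walk.* On each edge, pair the a-th crossing frames of the two labels. By (C1) this pairs all of them, always a departure with an arrival. The successor of a departure is its partner, and the successor of a frame with link *act* is the next frame of the same label. Every frame has exactly one predecessor, except the first frame of the root. Follow successors from that frame.

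The walk visits the frames of each label in the order 1, 2, …. This is clear for actions. Suppose the claim holds up to the a-th traversal of some edge, from u to u′. This traversal uses the a-th crossing frames. If a = 1, then u′ is an unvisited child and the walk reaches its first frame. If a > 1, the walk last left u′ through this same edge, from crossing frame a−1. The next frame of u′ is crossing frame a, as required.

The walk stops at a link *end*, at some node z whose frames have then all been visited. We show by induction on the distance from z that every frame is visited. Let u be fully visited and let u′ be a neighbour farther from z. All crossing frames of the edge uu′ are visited, and there is at least one pair of them. The last visited frame of u′ departs towards u. If u′ had another frame, the next one would be an unvisited crossing frame of that edge, which is impossible.

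Number the frames along the walk as times 0, 1, …. Define the record of a tree node at time t to be the record in its latest frame up to t, or in its first frame if it has not yet been visited. By (V3), this record changes only in actions at that node.

*Step 2: the meaning of handles.* For each ordered pair (u,u′) of neighbours, choose a trace-preserving injection ι from the rows of u directed towards u′ into the rows of u′. Require ι to fix the shared handles in its domain. This is possible: for each trace, (C2) places the shared handles in both sets of rows, and (C3) leaves enough room for the others.

Since ι preserves the side, an image row is neither *out* nor directed back to u. Iterating these injections from a row (u,h) that is not *out* therefore follows a simple path. The path ends in the *here* row of some node v. Put ⟦u,h⟧ = v.

For *out* rows, take the equivalence generated by (u,h) ∼ (u′,h) whenever h is shared across uu′. Create one new node for each class, and let every member of the class denote it. By (V2) and (C2), all members show the same constant colour. Give the new node that colour, arbitrary data, and fields pointing to the root.

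This interpretation has three properties.

(a) *A shared handle denotes the same node at both ends of its edge.* This holds by the choice of ι and ∼.

(b) *Distinct handles at u denote distinct nodes.* A class of *out* rows uses only one handle. Two rows denoting the same tree node v follow the same path from u to v, through the same injections, and end in the unique *here* row of v. They are therefore equal.

(c) *At u, χᵢ(h) is the colour of ⟦u,h⟧ at the time of frame i, and χ₀(h) is its colour at time 0.* This is immediate for *here* and *out* rows. Otherwise let dir(h) = e, and use induction on the distance from u to ⟦u,h⟧. For i = 0 and for i ∈ I_e, the claim follows from the claim for ι(h), since ι preserves traces and moves change no colour. For any other i we have λᵢ₋₁ ≠ e. The walk then does not go beyond e between frames i−1 and i, or before frame 1 if i = 1. So the true colour is unchanged, and by (V2) the colour in the row is unchanged too.

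*Step 3: the execution.* Replace each handle by its denotation, and add infinitely many spare nodes whose fields point to the root. This defines a configuration at each time. The first one is initial by (V4) and (c). Moves preserve the configuration by (C1), (a) and (V3). Actions are steps of P by (V3), (b), (c) and Lemma 1. We obtain an execution π.

By (V1), each maximal run of moves is a simple path, and is followed by an action that enters its endpoint. Hence the walk stands at the cursor after every action. Again by (V1), the first move into a non-root node forms a run by itself. So that node is first entered when its parent is the cursor. The tree is therefore the backbone of π, and the walk is its lace. Finally, ℓ ≤ n and (V2) show that π is (c,n)-bounded. ∎

Applying Lemma 3 to the labels from Lemma 2 need not recover the original heap. The injections may reconnect pointers, but only in ways that the execution cannot observe. This is why the treewidth of the input plays no role.

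## 5 Reasoning about Knitted-Trees with CHCs

**Problem 1 (Exit status).** Given P, parameters c and n in unary, and Ex ⊆ {**E**,**O**,**R**}, decide whether some (c,n)-bounded execution of P, from any initial heap, has a status in Ex.

We use one predicate Sub(x). The tuple x summarizes a subtree. It contains:

- the crossing stores at the port ↑ of the subtree's top label;
- for each handle, its trace at that port, or a mark that it has no row;
- the number a of nodes in the longest downward path of allocated nodes starting at the top, capped at n;
- the set of statuses detected in the subtree.

The summary is determined by the top label σ and the summaries x₁,…,x_δ of its children. If r₁.col ≠ spare, then a = 0. Otherwise a = min(n, 1 + maxⱼ aⱼ), where the empty maximum is 0. The statuses are those of the children, together with:

- **E**, if λ_ℓ = end and the statement at s_ℓ dereferences or frees a handle with χ_ℓ = dead;
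- **O**, if ℓ ≥ n−1 or a = n;
- **R**, if the *here* row changes colour c times.

Conditions (C1)–(C3) depend on the j-th child only through xⱼ. Write Cons(σ,j,xⱼ) for them, and let

Body_δ := Valid_δ(σ) ∧ ⋀_{j∈[δ]} ( Sub(xⱼ) ∧ Cons(σ,j,xⱼ) ),

where Valid_δ says that σ is a valid label of degree δ. The system 𝒞(P,c,n,Ex) has the following two clauses for each δ = 0,…,n.

> **(I)** Sub(x) ← Body_δ ∧ ¬root(σ) ∧ x = summary(σ,x₁,…,x_δ)
>
> **(II)** false ← Body_δ ∧ root(σ) ∧ statuses(σ,x₁,…,x_δ) ∩ Ex ≠ ∅

**Theorem 1.** For every data theory 𝒟, the instance (P,c,n,Ex) of the exit status problem is positive iff 𝒞(P,c,n,Ex) is unsatisfiable. The system is over 𝒟 and is computable in time polynomial in |P| and (n|Γ|)^c. Its predicate has n·|DV| data arguments, and all its other arguments are Boolean.

*Proof.* By induction on height, derivations of Sub(x) correspond to finite trees of valid non-root labels, with consistent adjacent labels, whose summary is x. So *false* is derivable iff some coherent tree detects a status in Ex. A tree that describes π detects exactly the statuses of π. Lemmas 2 and 3 now give the equivalence.

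A label has at most n frames and B rows. We use fixed-length tuples and ignore their unused positions. Each validity condition is a polynomial-size case distinction, as is the extraction of crossing stores and traces. Condition (C3) need only be checked for traces that occur in one of the two tables. This takes O(B²) comparisons of traces and polynomial-size counting circuits, written with auxiliary Boolean variables. Data values occur only in equalities and in the expressions of P. Finally, B is polynomial in |P| and (n|Γ|)^c. ∎

### 5.1 Verifying Memory Safety

We adapt the refinement loop of [6].

> **Algorithm GraphSafety.** Start with (c,n) = (1,3) and repeat the following, answering each query by Theorem 1.
> 1. If the query for {**E**} is positive, return *unsafe*.
> 2. If the queries for {**O**} and {**R**} are both negative, return *safe*.
> 3. Increment n if the query for {**O**} was positive. Increment c if the query for {**R**} was positive.

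The inequality c ≤ n is preserved, since a node with at most n frames changes colour fewer than n times.

Call P *b-tame* if every finite execution has load at most b and no downward path of b allocated nodes. Call it *tame* if this holds for some b.

**Theorem 2.** Suppose the CHC queries are answered correctly. Then every answer of GraphSafety is correct. The algorithm halts if P can reach an error configuration, and it halts if P is tame.

*Proof.* The answer *unsafe* is correct by Theorem 1. Suppose the answer is *safe*. Every (c,n)-bounded execution then has load at most n−2 and at most c−1 colour changes per node. By (F1), its one-step extensions are (c,n)-bounded. By induction all finite executions are (c,n)-bounded, so none reaches an error.

Moreover, each backbone node has at most n children, and each allocated node lies fewer than n levels below an input node. On a heap with h input nodes, a backbone therefore has at most h·nⁿ nodes. By (F1), an execution has at most h·nⁿ⁺¹ steps. So none is infinite.

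Now let π end in an error, and let it be (c\*,n\*)-bounded. In a round that does not return, π is not (c,n)-bounded. Consider its longest (c,n)-bounded prefix. If the next step violates the load bound, this prefix has status **O**, and n < n\*. Otherwise the prefix has status **R**, and c < c\*. Each such round thus increments a parameter that is below its target, so there are finitely many rounds.

If P is b-tame, **O** is impossible once n ≥ b+2, and **R** is impossible once c ≥ b. Again there are finitely many rounds. ∎

### 5.2 Tree Programs and Graph Marking

A program can check for itself that the part of the heap it explores is a tree. This places the setting of [6] inside ours.

**Proposition 1.** From a program P in the language of [6], one can compute in polynomial time a program Pᵗ with |Γ| = 4, in which no node changes colour more than twice, such that:

1. Pᵗ is memory safe on all heaps iff P is memory safe on trees. It can reach an error iff P can do so on a tree.
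2. If no (m,n)-knitted-tree of P, in the sense of [6], ends in label overflow or runs out of memory, then Pᵗ is b-tame for some b ≤ n·|P|^{O(1)}.

So whenever the algorithm of [6] proves P safe, GraphSafety proves Pᵗ safe. It does so with c ≤ 3, and hence with clauses of size polynomial in |P| and n.

We next return to the introductory example and add a specification. Let z be an extra pointer variable. If z is not nil, save x := z→l and y := z→r before the loop. After the loop, assert that root is nil or black. If z is not nil, also assert that z→l = x and z→r = y, and that if z is black, then x and y are each nil or black. A failed assertion dereferences nil.

Since z initially points to an arbitrary node, memory safety of this program means that Schorr–Waite never crashes, terminates, restores all pointers, and marks every reachable node.

**Proposition 2.** The Schorr–Waite program with this specification is tame.

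*Proof.* The program allocates nothing. The loop performs a depth-first search [16], with some search tree T. Each node of T is entered in three iterations: its push, its swing and its pop. The entered nodes follow the Euler tour of T.

If z is nil, the backbone is T placed below o, and the load is bounded by a constant. Otherwise z is entered first. Every edge of T is still a backbone edge, except possibly the edge into z. The tour uses that edge at most twice. Each such use, and the final return to z, adds at most one frame per node by moves. The specification itself takes a constant number of steps. ∎

The data here are Boolean, so the CHC queries are decidable. GraphSafety therefore decides this specification for all input graphs, without loop invariants. Proposition 2 is needed only to know in advance that the algorithm halts.

### 5.3 Complexity and Limits

**Theorem 3.** Let 𝒟 be the Booleans, or the Booleans together with (ℚ,<). The exit status problem is 2EXPTIME-complete, and is in EXPTIME for each fixed c. Hardness holds with Boolean data, four ordinary colours and Ex = {**E**}.

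Satisfiability of Boolean CHCs is in EXPTIME, and EXPTIME ≠ 2EXPTIME. Consequently, no reduction as in Theorem 1 runs in time polynomial in |P|, n and c.

One might hope to treat other dereferences as we treat colour tests, so that they cause no movement. The next theorem rules this out.

**Theorem 4.** Suppose the load is redefined by declaring one of the following statement forms non-entering:

- (a) any one of `p→col := γ`, `p→val := exp` and `p→f := q`;
- (b) `q := p→f`;
- (c) `d := p→val`.

Then the exit status problem for {**E**} is undecidable. This holds with Boolean data in cases (a) and (b), and over (ℚ,<) in case (c). Hence it has no computable reduction to CHCs over these theories.

## 6 Related Work

The closest work is that of Faella and Parlato [6]. We take from it the backbone, the lace, the bounded logs, the use of exit statuses and the refinement loop. What we add is the backbone determined by first accesses, and the tables that replace their rewinding of the lace. Lemmas 2 and 3 show that these tables account exactly for arbitrary sharing. Step 1 of Lemma 3 is the classical crossing-sequence argument [8], and counting up to a threshold is familiar from counter abstraction [15].

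Esen, Rümmer and Weber [5] give a sound and complete encoding of general heap programs, with no load bound. It introduces unbounded integers even when the program's data are finite, so it does not yield a decision procedure. Wolff et al. [18] give a sound abstraction of heap programs into integer programs. Our clauses stay within 𝒟, and so inherit any decidability result for CHCs over 𝒟.

Earlier decision procedures restrict the shape of the structure. Alur and Černý [1] treat single-pass programs on lists. Mathur et al. [13] treat single-pass programs on forests; they allow uninterpreted data functions, which Theorem 3 does not cover. Madhusudan and Parlato [12] derive many decidability results from bounded treewidth. Dimitrova and Majumdar [4] study reversal-bounded machines on series-parallel graphs, and allow remote reads of a fixed number of registers. Here unboundedly many nodes may be read remotely.

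Graph types [10] and field constraint analysis [17] also distinguish a tree backbone from other pointers, using declared descriptions of the data structure. Loginov, Reps and Sagiv [11] verify Schorr–Waite automatically on trees, with suitably chosen instrumentation relations. Proofs for general graphs such as [2,7] use hand-written invariants. We know of no earlier decision procedure for a class of programs that includes this algorithm on unrestricted graphs.

## 7 Conclusions and Directions for Future Research

For executions of bounded load, an exact CHC reduction over the program's data theory needs no assumption on the shape of the input. Three questions remain.

*Implementation.* We have not implemented the reduction, and the bound B is large. Lemma 3 holds for any number of handles, so smaller tables can be used to search for errors. Proofs of safety rely on Lemma 2, and would benefit from a sharper bound.

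*Nontermination.* Like the algorithm of [6], GraphSafety runs forever on a program that can diverge but cannot crash.

*Preconditions.* Proposition 1 handles tree inputs. It would be useful to handle other global assumptions, such as acyclicity, within the same tables.

## References

1. R. Alur, P. Černý. Streaming transducers for algorithmic verification of single-pass list-processing programs. POPL 2011.
2. R. Bornat. Proving pointer programs in Hoare logic. MPC 2000.
3. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28(1), 1981.
4. R. Dimitrova, R. Majumdar. Reachability analysis of reversal-bounded automata on series-parallel graphs. arXiv:1509.07202.
5. Z. Esen, P. Rümmer, T. Weber. Sound and complete invariant-based heap encodings. arXiv:2504.15844.
6. M. Faella, G. Parlato. Verifying tree-manipulating programs via CHCs. arXiv:2505.14092.
7. M. Grandury, A. Nanevski, A. Gryzlov. Verifying graph algorithms in separation logic: a case for an algebraic approach. arXiv:2501.13603.
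8. F. Hennie. One-tape, off-line Turing machine computations. Information and Control 8(6), 1965.
9. J. Jaffar, M. Maher. Constraint logic programming: a survey. J. Log. Program. 19/20, 1994.
10. N. Klarlund, M. Schwartzbach. Graph types. POPL 1993.
11. A. Loginov, T. Reps, M. Sagiv. Automated verification of the Deutsch-Schorr-Waite tree-traversal algorithm. SAS 2006.
12. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.
13. U. Mathur, A. Murali, P. Krogmeier, P. Madhusudan, M. Viswanathan. Deciding memory safety for single-pass heap-manipulating programs. POPL 2020.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. A. Pnueli, J. Xu, L. Zuck. Liveness with (0,1,∞)-counter abstraction. CAV 2002.
16. H. Schorr, W. Waite. An efficient machine-independent procedure for garbage collection in various list structures. Commun. ACM 10(8), 1967.
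17. T. Wies, V. Kuncak, P. Lam, A. Podelski, M. Rinard. Field constraint analysis. VMCAI 2006.
18. S. Wolff, E. Gupta, Z. Esen, H. Hojjat, P. Rümmer, T. Wies. Arithmetizing shape analysis. arXiv:2408.09037.

## Appendix A. Additional Proofs

In the programs below, *fresh* is the only initial colour. To *require* a condition means to exit safely if it fails. To *claim* a node means to require that it is fresh and then colour it *idle*. A node can be claimed only once.

### A.1 Proof of Proposition 1

The ordinary colours of Pᵗ are fresh and idle, and new nodes are idle. Each node gets a Boolean data component orig_f for every pointer field f. Claiming a node sets all these components, and allocating a node clears them.

The program Pᵗ sets every pointer variable except the root variable to nil. It claims the root unless it is nil, and then simulates P. Writing field f clears orig_f. Reading field f while orig_f is set clears orig_f and claims the value read, unless that value is nil.

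*Part 1.* On a tree no claim fails, so Pᵗ simulates every execution of P. Conversely, take an execution of Pᵗ on any heap. The claimed nodes, with the edges through which they were claimed, form a finite tree. Set all other fields of these nodes to nil. Each such field was never read, was overwritten before being read, was nil when first read, or caused a safe exit. So up to such an exit, the execution simulates P on this tree. Errors and infinite executions therefore transfer in both directions.

*Part 2.* We use the following facts about the lace of [6, Section 3], which we call the old lace.

- Every executed statement adds a frame, and each node has at most n frames.
- The old lace passes through the node that a statement dereferences or frees.
- After a pointer assignment or allocation with a non-nil result, it stands at that result. After a comparison of two non-nil variables, it stands at the target of the one assigned more recently. Otherwise it stands at the dereferenced or freed node, or stays in place if there is none.
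- An allocated node is a leaf, and is a child of the node where the old lace stood.

Let Pᵗ track the order of the latest assignments in Boolean variables. After a pointer assignment or comparison that moves the old lace, let it perform a dummy read of `val` at the destination. Its cursor then agrees with the old lace after each simulated statement.

An input node other than the root is first entered when it is claimed, directly after its parent in the input tree. An allocated node also gets the same parent as in [6]. So the two backbones agree on the entered nodes, with two harmless differences. First, on nonempty inputs our root o is an extra node, which hosts only the initial statements. Second, [6] may reuse the slot of a freed leaf, where we use a new leaf with the same parent. The cursor is at that parent whenever the slot is reused.

The old lace visits the nodes entered by Pᵗ in the same order. Our lace joins them by simple paths, which the old lace must also cover. So each of our frames for a simulated statement can be charged to an old frame at the same node, either one created by that statement or the one from which it starts. Each old frame is charged by at most two statements, and each statement becomes polynomially many steps of Pᵗ. The load is thus at most n·|P|^{O(1)}. No allocated node has an allocated child, so Pᵗ is tame with this bound. ∎

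### A.2 Proof of Theorem 3

*Upper bounds.* The truth of a constraint depends only on the Boolean values and the order type of the rational values. Tuples of the same order type are related by an automorphism of (ℚ,<), so the derivable facts form a union of such types. A clause has exponentially many types. The least model is therefore computable in time exponential in the size of the system. Theorem 1 gives both bounds.

*Lower bound.* Alternating exponential space equals 2EXPTIME [3]. Fix an alternating machine for a 2EXPTIME-complete language that uses at most 2ᵇ cells on input w, with b polynomial in |w|. Write its configurations as words of length 2ᵇ, with the state attached to the scanned cell. We may assume that each non-halting configuration has two successors. Letter i of the j-th successor is a function nextⱼ of the *window* formed by letters i−1, i and i+1, padded at the ends.

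We build a program that raises an error only after checking a finite accepting computation tree. A configuration is represented by a *block*, which is a header followed by a list of 2ᵇ cells. The header points to the successor blocks and holds a bit for the existential choice. Each cell stores in Booleans its index, its window, and a proposed window of the parent configuration. It also has a pointer `link`. The ordinary colours are fresh, idle, 0 and 1.

The program traverses the blocks depth-first, writing a parent pointer and a progress flag into each header. It claims every header and cell when it first reaches it. In one sweep it requires that the indices are 0,…,2ᵇ−1 and that consecutive windows overlap correctly. It also requires that the letters form the initial configuration in the root block. In a j-th successor block, it requires that each letter is nextⱼ of the proposed window.

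It remains to check the proposed windows of a block Y against its parent X. For each of the O(b) bit positions z of a pair (index, window), the program performs two sweeps.

1. It colours each cell of X with bit z of its index and window.
2. For each cell y of Y, it requires that the colour of y→link is bit z of the index and proposed window of y.

It then recolours X idle. During these sweeps only cells of X have colour 0 or 1, and the links do not change. So all tests succeed iff each y→link is the cell of X with the same index and the proposed window is correct.

The program visits both successors of a universal configuration and the chosen successor of an existential one. It requires halting configurations to accept. If the traversal finishes, it dereferences nil. Thus some heap leads to an error iff w is accepted.

Arrange that each sweep starts from the header, and that the header of X is entered just before the header of Y is claimed. The backbone below o is then the tree of headers, with each list hanging from its header as a path. Each block takes part in O(b) sweeps, with polynomially many steps per node in each sweep. Returning to the header adds one frame per cell. So every execution is (n,n)-bounded for a computable n polynomial in |w|. The instance (P,n,n,{**E**}) is positive iff w is accepted. ∎

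### A.3 Proof of Theorem 4

We reduce from the halting problem for two-counter machines started with zero counters [14]. Call the chosen statement form *exempt*. An occurrence of it can still be made to enter its node, by preceding it with a dummy read of a form that is not exempt. We do this everywhere except where stated.

The program explores a chain of headers and claims all nodes on the way. Each header has two lists, whose lengths are the counter values. Both lists of the first header must be empty. The machine state is kept in the program counter, and zero tests are nil tests. On reaching the halting state, the program raises an error.

To check a transition, the program compares the lengths of corresponding lists of consecutive headers. For an increment or decrement, it first skips one cell of the list that should be longer. It suffices to certify |X| ≤ |Y| for disjoint lists X and Y, and to apply this test in both directions.

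- **(a)** Colour X with 1 and clear a flag in each of its cells. For each y ∈ Y, require that y→link has colour 1, and set the flag of that node by an exempt write. Then require that every flag in X is set. The links map Y onto X. Depending on the exempt form, a set flag is the colour 0, a true Boolean component, or a non-nil pointer field.
- **(b)** Colour Y with 1. For each x ∈ X, load q := x→link and require that q has colour 1. Require that an exempt read of q→back returns x. The links map X injectively into Y.
- **(c)** Proceed as in (b), but replace the last test by exempt reads of q→val. Require that the values read increase strictly. Again the links are injective.

After each test, the lists are recoloured idle. Separate `link` and `back` fields are used for the comparisons with the previous and the next header.

If the program reaches an error, all length checks have succeeded, so the machine halts.

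Conversely, suppose the machine halts, and encode its run as above. For each pair of compared lists, let `link` and `back` match their i-th cells. In case (c), let `val` increase along every list. All tests then succeed. If the program enters the appropriate header before each sweep and before claiming the next header, the backbone is a path of headers with the lists hanging from it. Each list is swept a bounded number of times, and the exempt accesses cause no movement. This execution is therefore (n,n)-bounded for an n computable from the machine. So (P,n,n,{**E**}) is positive iff the machine halts. ∎
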